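# Routing to Parallel Servers With Unknown Utilities—A Short Proof of Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider a dispatcher that routes jobs to $M$ parallel queues and learns the utility of each server from noisy feedback on completed jobs. Fu and Modiano introduced the Upper-Confidence Priority-$K$ policy for this problem and gave an $O(\log^3 T)$ bound on its regret over a horizon $T$. We give a short, self-contained proof of the stronger bound $O(\log T)$ for the same policy. The key step is a deterministic inequality: the $k$ best servers complete as many jobs as one pooled queue with a finite buffer, up to a loss of $kK$ plus a constant for each routing error. Learning enters only through the number of errors, which is easy to count. The threshold $K$ is a constant multiple of $\log T$, as in the original theorem. We show by example that the constant printed there is too small on some instances, and we supply one that always suffices.**

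***Index Terms*— Queueing analysis, multi-armed bandits, sample-path comparison.**

## I. Introduction

Consider a dispatcher that must hand each arriving job, at once, to one of several servers, each with its own queue. A completed job earns a utility that depends on the server and is observed with noise. The dispatcher has to find out which servers are best and keep them busy, without leaving many jobs unfinished at the end of the horizon.

Fu and Modiano [1] formulated this problem and proposed two policies. Priority-$K$ knows the ordering of the utilities and sends jobs to the best server whose queue length is at most $K$. Upper-Confidence Priority-$K$ (UCPK) uses the ordering of upper confidence bounds instead. Their main theorem [1, Theorem 2] bounds the regret of UCPK by $O(\log^3 T)$ when $K=C_1\log T$. Its proof first analyzes Priority-$K$ through three exponential drift recursions. It then divides time into periods of constant ordering, bounds the length of each incorrect period with a hitting-time theorem of Hajek [2], and restarts the drift analysis in each correct period. We know of no other proof of this theorem. Polylogarithmic bounds for other policies in related network models appear in [3] and [4].

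Our main result is that UCPK has $O(\log T)$ regret. The proof uses no periods, hitting times or restarts. We call a slot an *error* if the policy departs from Priority-$K$ with the true ordering, and we show that errors cost at most a constant each, whenever and however they occur. This follows from a pathwise comparison with a single queue that does not depend on the policy. It then remains to count the errors of UCPK.

One correction to the original statement is necessary. It specifies $C_1=8CM/\delta$, where $C$ bounds the arrivals and services in a slot and $\delta$ is the capacity gap. With that value the regret can be polynomial in $T$ (Appendix A). We prove the theorem for every $C_1\ge C(\lambda+1)/\delta$, where $\lambda$ is the arrival rate. This includes the printed value whenever $\lambda+1\le 8M$, and it always includes $2C^2/\delta$.

Several ingredients are borrowed. The summation by parts in Proposition 1 is the one behind Edmonds' greedy algorithm [5], and the induction in Proposition 2 is Kingman's [6]. Comparison with a loss system is a familiar device in load balancing; see, e.g., [7]. Our function $Z$ is a truncated form of a potential in [1], and the confidence bounds and the count of round-robin phases also follow [1]. Charging a wrong choice to an observation of the overrated arm is the standard UCB argument [8], applied to greedy orderings in [9]. The new step is the comparison in Lemma 1, which separates the queueing from the learning.

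Section II states the model and Section III gives two preliminary bounds. Section IV analyzes the policies, and Section V concludes.

## II. Model and Problem Formulation

### A. System Model

There are $M\ge2$ servers $s_1,\dots,s_M$ and $T\ge3$ slots $t=0,\dots,T-1$. In slot $t$ a batch of $a(t)$ jobs arrives, and $s_m$ can complete up to $c_m(t)$ jobs. These random variables are independent, take values in $\{1,\dots,C\}$, and have unknown means $\mathbb E[a(t)]=\lambda$ and $\mathbb E[c_m(t)]=\mu_m$.

The queues start empty. If $a_m(t)$ jobs of the batch are sent to $s_m$, its completions $d_m(t)$ and queue length $Q_m(t)$ satisfy

$$
d_m(t)=\min\{Q_m(t)+a_m(t),\,c_m(t)\},\qquad Q_m(t+1)=Q_m(t)+a_m(t)-d_m(t).
$$

Each job completed at $s_m$ earns the unknown utility $v_m\ge0$ and reveals $v_m+\epsilon$. The noises are independent of each other and of the arrivals and services. They are 1-sub-Gaussian, meaning that $\mathbb E[e^{s\epsilon}]\le e^{s^2/2}$ for all real $s$. Since $a(t),c_m(t)\ge1$, *a server that receives the batch yields at least one observation in that slot.*

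This is the model of [1], with the conventions that its analysis uses. Completions are those implied by its queue recursion. Utilities are nonnegative, as in the proof of its Proposition 3. Sub-Gaussianity has the form needed for its inequalities (21) and (22). Including a slot $t=T$, as [1] does, changes the regret by at most $MCv_1$.

### B. Problem Formulation

The expected utility and the regret of a policy $\pi$ are

$$
U_T(\pi)=\mathbb E\Big[\sum_{t}\sum_m v_m d_m(t)\Big],\qquad R_T(\pi)=\sup_{\pi^*}U_T(\pi^*)-U_T(\pi).
$$

The supremum is over all policies, including those that know every parameter.

*1) Assumptions on the Unknown Statistics:* As in [1], the utilities are distinct, and for the analysis we number the servers so that $v_1>\dots>v_M$. There is an integer $L$ with $\sum_{m\le L}\mu_m<\lambda<\sum_{m\le L+1}\mu_m$. Define

$$
\delta=\min\Big\{\lambda-\sum_{m\le L}\mu_m,\ \sum_{m\le L+1}\mu_m-\lambda,\ 1\Big\},\qquad
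\Delta=\min_{m<M}(v_m-v_{m+1}),\qquad
\theta=\frac{\delta}{C(\lambda+1)}.
$$

Every $\mu_m$ is at least 1, so $L<\lambda$ and

$$
\theta(L+1)C\le1. \tag{1}
$$

## III. Preliminary Results

We first express the regret through the throughput of the $k$ best servers. Put $v_{M+1}=0$ and

$$
D_k=\sum_t\sum_{m\le k}d_m(t),\qquad \rho_k=\min\Big\{\lambda,\sum_{m\le k}\mu_m\Big\},
$$

$$
\bar R_T(\pi)=\sum_{k=1}^M(v_k-v_{k+1})\big(T\rho_k-\mathbb E[D_k]\big).
$$

**Proposition 1:** For every policy $\pi$,

$$
R_T(\pi)\le\bar R_T(\pi)\le v_1\max_{1\le k\le L+1}\big(T\rho_k-\mathbb E[D_k]\big).
$$

*Proof:* Summation by parts gives $U_T(\pi)=\sum_k(v_k-v_{k+1})\mathbb E[D_k]$, so

$$
U_T(\pi^*)-U_T(\pi)=\bar R_T(\pi)-\bar R_T(\pi^*). \tag{2}
$$

Completions exceed neither the arrivals nor the offered service. Hence $\mathbb E[D_k]\le T\rho_k$ under every policy, and $\bar R_T(\pi^*)\ge0$. This proves the first inequality. For the second, the weights $v_k-v_{k+1}$ are nonnegative and sum to $v_1$, and for $k>L+1$ we have $\rho_k=\rho_{L+1}$ and $D_k\ge D_{L+1}$. □

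Next, fix $k$ and a real number $G\ge0$. The *pooled queue* receives all arrivals, is offered the service $c(t)=\sum_{m\le k}c_m(t)$, and discards any backlog above $G$. Its output $y(t)$ and backlog $x(t)$ are defined by

$$
y(t)=\min\{x(t)+a(t),\,c(t)\},\qquad x(t+1)=\min\{x(t)+a(t)-y(t),\,G\}, \tag{3}
$$

with $x(0)=G$ if $k\le L$ and $x(0)=0$ otherwise. Its throughput is close to $\rho_k$.

**Proposition 2:** $\ \mathbb E\big[\sum_t y(t)\big]\ge T\rho_k-G-MCTe^{-\theta G}$.

*Proof:* Let $(g,h,w)=(c,a,G-x)$ if $k\le L$, and $(g,h,w)=(a,c,x)$ otherwise. Put $\xi=g-h$. In both cases $\mathbb E[g]=\rho_k\le\lambda$ and $\mathbb E[h]\ge\rho_k+\delta$. Also $w(0)=0$, and $w(t+1)$ is the point of $[0,G]$ nearest to $w(t)+\xi(t)$.

Let $\ell(t)=[w(t)+\xi(t)-G]^+$, which is at most $MC$. If $k\le L$, this is the unused service $c(t)-y(t)$. Otherwise it is the amount discarded in slot $t$. In both cases

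$$
\sum_t y(t)\ge\sum_t\big(g(t)-\ell(t)\big)-G. \tag{4}
$$

For a random variable $Y\in[0,C]$ and real $s$, convexity gives $\mathbb E[e^{sY}]\le1+(e^{sC}-1)\mathbb E[Y]/C$. Apply this to each independent summand of $\xi(t)$ and use $\ln(1+u)\le u$:

$$
\ln\mathbb E[e^{\theta\xi(t)}]\le\frac{e^{\theta C}-1}{C}\Big(\mathbb E[g]-e^{-\theta C}\,\mathbb E[h]\Big)\le0. \tag{5}
$$

The last step holds because $e^{-\theta C}\mathbb E[h]\ge\big(1-\frac{\delta}{\lambda+1}\big)(\rho_k+\delta)\ge\rho_k$.

We claim that $\mathbb P[w(t)\ge z]\le e^{-\theta z}$ for all $t$ and all real $z$. This is clear if $t=0$ or $z\le0$. If it holds at time $t$, then, since $w(t)$ and $\xi(t)$ are independent,

$$
\mathbb P[w(t)+\xi(t)\ge z]\le\mathbb E\big[e^{-\theta(z-\xi(t))}\big]\le e^{-\theta z}. \tag{6}
$$

For $z>0$, the event $w(t+1)\ge z$ implies $w(t)+\xi(t)\ge z$, which completes the induction. Taking $z=G$ in (6) gives $\mathbb E[\ell(t)]\le MCe^{-\theta G}$, and the proposition follows from (4). □

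## IV. Routing Policies

### A. The Case of Known Utility Ordering

Call $s_m$ *open* in slot $t$ if $Q_m(t)\le K$.

> **Algorithm 1** The Priority-$K$ Policy [1]
>
> In each slot, send the batch to the first open server in the ordering $s_1,\dots,s_M$. If no server is open, send it to the last one.

For an arbitrary policy, call a slot an *error* if some server is open but the whole batch is not sent to the open server of highest utility. Let $b(t)$ be the indicator of an error in slot $t$, and let $B=\sum_t b(t)$.

**Theorem 1:** If $K\ge\theta^{-1}\ln T$, then every policy $\pi$ satisfies

$$
R_T(\pi)\le\bar R_T(\pi)\le v_1\big[(M+1)K+C\,\mathbb E[B]+3MC\big].
$$

In particular, Priority-$K$ has $O(\log T)$ regret when $K=C_1\ln T$ for a constant $C_1\ge1/\theta$.

*Proof:* Fix $k\le L+1$ and take $G=K-kC$, which is nonnegative by (1). We compare the $k$ best servers with the pooled queue (3).

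**Lemma 1:** On every sample path, $\ \sum_t y(t)-D_k\le kK+CB$.

*Proof of Lemma 1:* Let $d(t)=\sum_{m\le k}d_m(t)$, and define

$$
Z(t)=\sum_{m\le k}\big[K+C-Q_m(t)\big]^+,\qquad \Phi(t)=\max\{Z(t)+x(t),\ K+C\}.
$$

We have $\Phi(0)\le k(K+C)+G=(k+1)K$ and $\Phi(T)\ge K$. The lemma therefore follows by summing the inequality

$$
\Phi(t+1)\le\Phi(t)+Cb(t)+d(t)-y(t). \tag{7}
$$

To prove (7), we bound each entry of the maximum defining $\Phi(t+1)$. We drop the argument $t$ and use primes for time $t+1$.

*The first entry.* Let $f=1$ if the whole batch goes to an open server among $s_1,\dots,s_k$, and $f=0$ otherwise. Arrivals never increase $Z$. When $f=1$ they decrease it by exactly $a$, because the term of an open server is at least $C$. Each completion increases $Z$ by at most one. Thus $Z'\le Z-fa+d$. Since $x'\le x+a-y$,

$$
Z'+x'\le\big[Z+x+(1-f)a\big]+d-y.
$$

It suffices to show that the bracket is at most $\Phi+Cb$. This is immediate if $f=1$ or $b=1$. If $f=b=0$, then none of $s_1,\dots,s_k$ is open. Hence $Z\le kC$, and the bracket is at most $kC+G+C=K+C\le\Phi$.

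*The second entry.* If $d\ge y$, then $K+C\le\Phi$ is at most the right side of (7). If $d<y$, then $d<c$, so one of $s_1,\dots,s_k$ ends the slot empty. In that case $K+C\le Z'\le Z'+x'$, which we have already bounded. □

By (1), $Te^{-\theta G}\le e^{\theta kC}<3$. Lemma 1 and Proposition 2 now give

$$
T\rho_k-\mathbb E[D_k]\le(k+1)K+C\,\mathbb E[B]+3MC,
$$

and Proposition 1 completes the proof. □

### B. The Case of Unknown Utility Ordering

*1) Upper Confidence Bounds:* Let $N_m(t)$ be the number of observations from $s_m$ before slot $t$, and let $\bar v_{m,n}$ be the mean of its first $n$ observations. The upper confidence bound of [1] is

$$
\hat v_m(t)=\bar v_{m,N_m(t)}+\sqrt{4\ln T/N_m(t)},
$$

with $\hat v_m(t)=\infty$ if $N_m(t)=0$. Put $\hat N=\lceil16\ln T/\Delta^2\rceil$.

**Lemma 2:** With probability at least $1-2MC/T$, the following holds for all $t\le T$ and all $i<j$: if $N_j(t)\ge\hat N$, then $\hat v_j(t)<\hat v_i(t)$.

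*Proof:* The Chernoff bound gives $\mathbb P\big[|\bar v_{m,n}-v_m|\ge\sqrt{4\ln T/n}\big]\le2/T^2$. There are at most $MCT$ relevant pairs $(m,n)$, so with the stated probability none of these deviations occurs. Then $N_j(t)\ge\hat N$ implies

$$
\hat v_j(t)<v_j+2\sqrt{4\ln T/\hat N}\le v_j+\Delta\le v_i<\hat v_i(t).\qquad\square
$$

*2) The Upper-Confidence Priority-$K$ Policy:* We restate the policy and prove the main theorem.

> **Algorithm 2** The UCPK Policy [1]
>
> Start with an arbitrary ordering $\mathcal O$, regarded as unchanged. Repeat the following until the horizon ends.
>
> 1. If the last update left $\mathcal O$ unchanged, route one batch by Priority-$K$ with the ordering $\mathcal O$. Otherwise perform a *sweep*: over the next $M$ slots, send one batch to each server.
> 2. Update $\mathcal O$ by sorting the servers in decreasing order of their current upper confidence bounds.

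**Theorem 2:** If $K\ge\frac{C(\lambda+1)}{\delta}\ln T$, then

$$
R_T(\pi^{UCPK})\le v_1\Big[(M+1)K+MC\Big(\frac{32\ln T}{\Delta^2}+2C+6\Big)\Big].
$$

In particular, UCPK has $O(\log T)$ regret when $K=C_1\ln T$ for any constant $C_1\ge C(\lambda+1)/\delta$.

*Proof:* We count the errors on the event of Lemma 2.

Consider an error outside a sweep. The batch goes to some $s_j$ that precedes a better server $s_i$ in $\mathcal O$, so $\hat v_j(t)\ge\hat v_i(t)$. (At $t=0$ both are infinite.) Hence $N_j(t)<\hat N$. The batch increases $N_j$ by at least one, so this happens at most $\hat N$ times for each $j$.

Each sweep yields an observation from every server. From the end of the $\hat N$-th sweep onward, every update therefore returns the true ordering, and only the first of these updates can change $\mathcal O$. So there are at most $\hat N+1$ sweeps, each with at most $M$ errors.

Thus $B\le M(2\hat N+1)$ on the event of Lemma 2, and $B\le T$ always. For any threshold $K$, it follows that

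$$
\mathbb E[B]\le M(2\hat N+1)+2MC\le M\Big(\frac{32\ln T}{\Delta^2}+2C+3\Big). \tag{8}
$$

Substituting (8) into Theorem 1 proves the theorem. □

*Remark:* (i) Since $\lambda\le C$, the threshold $K=(2C^2/\delta_0)\ln T$ works for any known $0<\delta_0\le\delta$. As in [1], the policy needs only $T$, $C$ and a lower bound on $\delta$. For policies with this information, Theorem 2 rules out the lower bound larger than $\log T$ that was conjectured in [1, Section IV-B, Remark (v)].

(ii) The same bound holds if the sweeps are deleted from Algorithm 2. One simply omits their count from the proof.

(iii) The value of $\theta$ was used only through (1) and the bound $\mathbb E[e^{\theta\xi(t)}]\le1$ in (5). Both theorems hold with $K\ge\theta^{-1}\ln T$ for any $\theta>0$ with these two properties. In particular, the printed constant $8CM/\delta$ is valid on every instance where that bound holds at $\theta=\delta/(8CM)$.

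(iv) Independence within a slot is not essential. If only different slots are independent, $\xi(t)$ still has mean at most $-\delta$ and lies in an interval of length $2MC$. Hoeffding's lemma gives $\mathbb E[e^{\theta\xi(t)}]\le\exp(-\theta\delta+\theta^2M^2C^2/2)$, so (iii) applies with $\theta=\delta/(MC)^2$.

## V. Conclusion

We bounded the regret of any routing policy by a multiple of the threshold $K$ plus a constant for each departure from Priority-$K$. Since UCPK makes $O(\log T)$ such departures in expectation, its regret is $O(\log T)$. We have treated the single-dispatcher problem only, and leave open whether a similar comparison handles the bipartite networks of [1, Section VI].

## Appendix A: Regret Lower Bound for the Constant $8CM/\delta$

This appendix is not used in the proofs above. It shows why the constant in Theorems 1 and 2 of [1] has to be changed. The derivation of [1, (36)] bounds $2r^2\eta^2$ by $-r\eta/2$ for an increment $\eta$, which fails when $\eta>0$. The following example shows that the statements themselves are affected.

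**Proposition 3:** For each $\gamma\in(0,1)$ there is a two-server instance on which Priority-$K$ and UCPK, with $K=(8CM/\delta)\ln T$, both have regret $\Omega(T^\gamma)$.

*Proof:* Fix an integer $n\ge960/(1-\gamma)$ and let $C=2n+1$. Take $(v_1,v_2)=(2,1)$, $a(t)=n+2$ and $c_2(t)=C$, and let $c_1(t)$ be uniform on $\{1,C\}$. Then $L=\delta=\Delta=1$ and $K=16C\ln T$.

The second queue is always empty, so sending a batch to $s_1$ while $Q_1>K$ is an error. Hence $Q_1(t)\le K+C+CB$ for all $t$. By (8), or because $B=0$ for Priority-$K$, we get $\mathbb E[Q_1(t)]\le80C\ln T+O(1)$. Put $\alpha=4/n^2$ and $W_t=\mathbb E[e^{-\alpha Q_1(t)}]$. Since $80C\alpha\le960/n\le1-\gamma$, Jensen's inequality gives $W_t=\Omega(T^{\gamma-1})$, uniformly in $t$.

Let $u(t)=c_1(t)-d_1(t)$ be the unused service of $s_1$. We use the identity $u(t)Q_1(t+1)=0$, as in the transform method of [10]. It gives

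$$
e^{-\alpha Q_1(t+1)}+e^{\alpha u(t)}-1=e^{-\alpha(Q_1(t+1)-u(t))}\ge e^{-\alpha Q_1(t)}\,e^{\alpha(c_1(t)-a(t))}.
$$

The two factors on the right are independent, and the second has mean

$$
\beta=e^{-\alpha}\cosh(n\alpha)\ge e^{-\alpha}(1+2\alpha)>1.
$$

Take expectations and sum over $t$. Using $e^{\alpha u}-1\le\alpha e^{\alpha C}u$ for $0\le u\le C$, and $W_T\le1=W_0$, we obtain

$$
\alpha e^{\alpha C}\sum_t\mathbb E[u(t)]\ge(\beta-1)\sum_{t<T}W_t=\Omega(T^\gamma).
$$

Thus $\bar R_T(\pi)\ge T\rho_1-\mathbb E[D_1]=\sum_t\mathbb E[u(t)]=\Omega(T^\gamma)$ for either policy $\pi$. By Theorem 1, some policy $\pi^*$ has $\bar R_T(\pi^*)=O(\log T)$. Equation (2) then gives $R_T(\pi)=\Omega(T^\gamma)$. □

Using another base for the logarithm in $K$ changes only the numerical constants in this proof.
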